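# Optimal Control with a Regular Second-order State Constraint: a Characterization of Stability, and Perturbations that Change the Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a nonlinear optimal control problem with one regular state constraint of second order, inactive at the initial time. The reference stationary control is continuous and satisfies the strengthened Legendre–Clebsch condition; its contact set is arbitrary. We give a second-order condition, containing a curvature term, that is necessary and sufficient for this control to persist under all smooth perturbations as a local solution and locally unique stationary point, Lipschitz in $L^2$ and continuous in $L^\infty$ with respect to the parameter. The condition is strictly weaker than that of Hermant [SIAM J. Optim., 2009], and the perturbations are no longer required to preserve the order of the constraint. In this larger class the control is Hölder continuous in $L^r$ with exponent $1/2+1/r$ for $2\le r\le\infty$, and these exponents are optimal. It is also directionally differentiable in $L^2$ at the reference parameter.

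**Key-words:** Optimal control, second-order state constraint, Lipschitz stability, curvature term, change of order, uniform quadratic growth, sensitivity analysis.

## 1 Introduction

We study how a solution of an optimal control problem with a second-order state constraint depends on the data. The model case is a bound on the position of a system driven by a force. We ask which second-order condition stability requires, and which perturbations can be allowed.

For first-order constraints, Lipschitz stability in $L^2$ is due to Malanowski [16] and to Dontchev and Hager [9], who build on Hager's regularity theorem [12]. Directional derivatives are obtained in [16], and the second-order condition is weakened in [17]. Under assumptions on the arcs, Bonnans and Hermant [2] use a condition equivalent to uniform quadratic growth.

For higher orders, stability and sensitivity results are available when the contact set consists of finitely many arcs and touch points and suitable complementarity conditions hold [18, 1, 4, 14]. In that setting touch points contribute a curvature term [1, 3], an instance of Kawasaki's envelope effect [15].

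The closest work, and to our knowledge the best published result for an arbitrary contact set, is Hermant's theorem [13, Th. 4.3]. It gives Lipschitz stability in $L^2$ and Hölder stability with exponent $2/3$ in $L^\infty$, under two restrictions. Its second-order condition omits the curvature term. Moreover, the first time derivative of the perturbed constraint must remain independent of the control. This excludes, for instance, adding a small multiple of the velocity to a position constraint.

We remove both restrictions (Theorem 4.3). With one curvature term for each interior atom of the multiplier, the second-order condition becomes necessary and sufficient, and it gives stability under all smooth perturbations of the data. We also obtain directional derivatives (Theorem 6.1). For second-order constraints, this answers the questions on the curvature term and on sensitivity raised in [13, Section 7].

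When the order changes, the Lipschitz constants in time of the optimal controls can blow up (Example 7.2), so the metric spaces used in [9, 13] no longer contain the solutions. We rely instead on a uniform $H^1$ bound, an energy estimate for multipliers, and a time-shift argument that recovers the curvature term.

Section 2 contains the assumptions and Section 3 the second-order condition. Section 4 states the main theorem and establishes the three tools just mentioned, and Section 5 completes its proof. Sensitivity is treated in Section 6. Examples and remarks follow in Sections 7 and 8.

## 2 Preliminaries

The problem is
$$
(\mathcal P)\qquad \min_{u\in\mathcal U}\int_0^T\ell(u,y)\,dt+\phi(y(T)),\qquad \dot y=f(u,y),\quad y(0)=y_0,\quad g(y(t))\le0\ \text{ on }[0,T],
$$
where $\mathcal U:=L^\infty(0,T;\mathbb R^m)$, $y(t)\in\mathbb R^n$ and $g$ is scalar. Assumptions (A0)–(A3) below are those of [13]. They are in force in all statements.

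**(A0)** $\ell$ and $\phi$ are $C^2$, $f$ is $C^3$ and $g$ is $C^4$, with locally Lipschitz derivatives of highest order, and $f$ is Lipschitz.

**(A1)** $g(y_0)<0$.

We take time to be one of the state variables, appending it if necessary. This changes none of the assumptions and allows time-dependent perturbations. We put $g^{(1)}(u,y):=g_y(y)f(u,y)$ and, when $g^{(1)}_u\equiv0$, $g^{(2)}:=g^{(1)}_yf$.

**Notation.** The norms of $L^r$ and $W^{s,r}$ are $\|\cdot\|_r$ and $\|\cdot\|_{s,r}$, and $H^s=W^{s,2}$. The scalar product of $\mathcal V:=L^2(0,T;\mathbb R^m)$ is $(\cdot,\cdot)$. For a measure $d\eta$ on $[0,T]$ we write $\langle d\eta,x\rangle=\int x\,d\eta$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 Optimality conditions and assumptions

Let $y_u$ be the state and $J(u)$ the cost of a control $u$. Set $G(u):=g(y_u)$ and $L(u,\eta):=J(u)+\langle d\eta,G(u)\rangle$. A control $u$ is *stationary*, with multiplier $d\eta$, if
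$$
G(u)\le0,\qquad d\eta\ge0,\qquad\langle d\eta,G(u)\rangle=0,\qquad D_uL(u,\eta)=0 .
$$
Local solutions are understood in the $L^\infty$ norm. As in [13], we use the primitives
$$
\eta^1(t):=d\eta(]t,T]),\qquad \eta^2(t):=\int_t^T\eta^1(s)\,ds .
$$
Up to a term independent of $u$, $\langle d\eta,G(u)\rangle$ equals $\int_0^T\eta^1g^{(1)}(u,y_u)\,dt$. So let $H:=\ell+pf$ and $\hat H(u,y,p,e):=H(u,y,p)+e\,g^{(1)}(u,y)$, and define the costate $p^1$ by
$$
-\dot p^1=\hat H_y(u,y_u,p^1,\eta^1),\qquad p^1(T)=\phi_y(y_u(T)).\tag{2.1}
$$
If $\dot z=f_yz+f_uv$ and $z(0)=0$, then, whatever the order of the constraint,
$$
D_uL(u,\eta)v=\int_0^T\hat H_uv\,dt,\qquad
D^2_{uu}L(u,\eta)(v,v)=\int_0^TD^2_{(u,y)^2}\hat H\,(v,z)^2dt+\phi_{yy}(z(T),z(T)).\tag{2.2}
$$

Fix a stationary control $\bar u$, with state $\bar y$, multiplier $d\bar\eta$ and costate $\bar p^1$. Put
$$
\bar x:=G(\bar u),\qquad \Omega:=\{\bar x=0\},\qquad\Sigma:=\operatorname{supp}d\bar\eta,
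$$
$$
\Omega_\sigma:=\{t\in[0,T]:\operatorname{dist}(t,\Omega)<\sigma\},\qquad U_\rho:=\{u\in\mathcal U:\|u-\bar u\|_\infty\le\rho\}.
$$

**(A2)** $g^{(1)}_u\equiv0$, and $\bar N:=g^{(2)}_u(\bar u,\bar y)$ satisfies $|\bar N|\ge\beta$ on $\Omega_\sigma$ for some $\beta,\sigma>0$.

**(A3)** $\bar u$ is continuous, and $S:=H_{uu}(\bar u,\bar y,\bar p^1)\ge\alpha I$ on $[0,T]$ for some $\alpha>0$.

The classical costate $\bar p^1+\bar\eta^1g_y$ gives the same $S$, since $g_yf_{uu}=0$. By [13, Lemma 2.5], $\bar u$ is Lipschitz, and hence so are $\bar N$ and $\ddot{\bar x}=g^{(2)}(\bar u,\bar y)$. We reduce $\sigma$ so that $\Omega\subset[2\sigma,T]$.

Let $z_v$ be the linearized state at $\bar u$, and let $h_v:=DG(\bar u)v=g_y(\bar y)z_v$. Then
$$
\dot h_v=g^{(1)}_y(\bar y)z_v,\qquad \ddot h_v=g^{(2)}_y(\bar u,\bar y)z_v+\bar Nv.\tag{2.3}
$$
We need the following form of [13, Lemma 2.3].

**Lemma 2.1.** *There is a bounded linear map $R:H^2\to\mathcal V$, sending $W^{2,\infty}$ into $\mathcal U$, such that $h_{R\varphi}=\varphi$ on $\Omega_{\sigma/2}$.*

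*Proof.* The set $\Omega_\sigma$ has finitely many components, with left endpoints $t_j>0$. Let $\chi$ be smooth, equal to $1$ on $\Omega_{\sigma/2}$ and to $0$ near each $t_j$. We build $v=R\varphi$ from left to right, with $v=0$ off $\Omega_\sigma$. On the $j$th component put $\varphi_j:=\chi\varphi+(1-\chi)l_j$, where $l_j$ is the affine function with the value and slope of $h_v$ at $t_j$, and use the feedback $v=\bar N^\top(\ddot\varphi_j-g_y^{(2)}z_v)/|\bar N|^2$. By (2.3), $h_v=\varphi_j$ on this component. The bounds follow from Gronwall's lemma. □

The multiplier $d\bar\eta$ is therefore unique. Also, $v^\circ:=R(-1)$ satisfies
$$
\bar x+s\,h_{v^\circ}<0\ \text{ on }[0,T]\quad\text{for all small }s>0.\tag{2.4}
$$

### 2.2 Perturbed problems

Let $(\mathcal P^\mu)$ be the problem with data $\ell^\mu,\phi^\mu,f^\mu,g^\mu,y_0^\mu$, where $\mu$ lies in an open subset of a Banach space $M$. Objects attached to $(\mathcal P^\mu)$ carry the superscript $\mu$.

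**Definition 2.2.** The family $(\mathcal P^\mu)$ is a *smooth extension* of $(\mathcal P)$ if $(\mathcal P^{\bar\mu})=(\mathcal P)$ for some $\bar\mu$, the data have the differentiability in (A0) jointly with $\mu$ (with $y_0^\mu$ as regular as $\phi^\mu$), and $f^\mu$ is Lipschitz uniformly in $\mu$. It is a *stable extension* if in addition $g^{(1),\mu}_u\equiv0$ for all $\mu$.

Only stable extensions are admitted in [13]. For a smooth extension we know only that $g_u^{(1),\mu}$ and its first derivatives in $(u,y)$ are $O(\|\mu-\bar\mu\|)$ on bounded sets.

The map $(u,\mu)\mapsto(J^\mu(u),G^\mu(u))\in\mathbb R\times C[0,T]$ is $C^2$. Its first two derivatives extend to $\mathcal V\times M$, and the extensions depend continuously on $(u,\mu)\in\mathcal U\times M$. For $u,u'\in U_1$, $\mu,\mu'$ near $\bar\mu$ and $d\eta$ in a bounded set, Gronwall's lemma gives
$$
\begin{aligned}
&|J^\mu(u)-J^{\mu'}(u')|+\|G^\mu(u)-G^{\mu'}(u')\|_\infty+\|DG^\mu(u)-DG^{\mu'}(u')\|_{\mathcal V\to C[0,T]}\\
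&\qquad+\|D_uL^\mu(u,\eta)-D_uL^{\mu'}(u',\eta)\|_2\le C(\|u-u'\|_2+\|\mu-\mu'\|).
\end{aligned}\tag{2.5}
$$
The second time derivative of $G^\mu(u)$ is $g_u^{(1),\mu}\dot u+g_y^{(1),\mu}f^\mu$, and the first term is absent when $\mu=\bar\mu$. Hence, for $r\in\{2,\infty\}$,
$$
\|G^\mu(u)-G^{\mu'}(u)\|_{2,r}\le C(1+\|\dot u\|_r)\|\mu-\mu'\|,\qquad\|G(u)-G(u')\|_{2,2}\le C\|u-u'\|_2,\tag{2.6}
$$
where the first estimate assumes $u\in W^{1,r}$.

## 3 Second-order condition with a curvature term

Let $\mathcal Q(v):=D^2_{uu}L(\bar u,\bar\eta)(v,v)$ and $\|v\|_S^2:=\int_0^T v^\top Sv\,dt$. If $v_k\rightharpoonup v$ in $\mathcal V$, then $z_{v_k}\to z_v$ uniformly, so (2.2) gives
$$
\mathcal Q(v_k)=\mathcal Q(v)+\|v_k-v\|_S^2+o(1).\tag{3.1}
$$
The hypothesis of [13] is
$$
\mathcal Q(v)>0\quad\text{for all }v\ne0\text{ such that }h_v=0\text{ on }\Sigma.\tag{3.2}
$$

Put $\nu_\tau:=d\bar\eta(\{\tau\})$, $\kappa_\tau:=-\ddot{\bar x}(\tau)$ and $\mathcal T:=\{\tau\in(0,T):\nu_\tau>0\}$. The set $\mathcal T$ is at most countable, and $\kappa_\tau\ge0$ on it. For $h\in C^1[0,T]$ define
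$$
\Theta(h):=\sum_{\tau\in\mathcal T}\nu_\tau\sup_{\theta\in\mathbb R}\big(2\theta\dot h(\tau)-\kappa_\tau\theta^2\big)=\sum_{\tau\in\mathcal T}\nu_\tau\frac{\dot h(\tau)^2}{\kappa_\tau}\in[0,+\infty],
$$
with $0/0=0$ and $b/0=+\infty$ for $b>0$. Let $\mathcal Q^\sharp(v):=\mathcal Q(v)+\Theta(h_v)$ if $h_v=0$ on $\Sigma$, and $\mathcal Q^\sharp(v):=+\infty$ otherwise. Our condition is
$$
\mathcal Q^\sharp(v)>0\qquad\text{for all }v\in\mathcal V\setminus\{0\}.\tag{SC}
$$
It follows from (3.2), and Example 7.1 shows that the converse fails.

The final time does not enter $\Theta$, but it matters for second-order expansions. Put
$$
\Theta_T(h):=\nu_T\sup_{\theta\le0}\big(2\theta\dot h(T)-\kappa_T\theta^2\big)\quad\text{if }\nu_T>0\text{ and }\dot{\bar x}(T)=0,
$$
and $\Theta_T:=0$ otherwise.

Given a smooth extension and $d\in M$, let $\omega_d:=D_\mu G^{\bar\mu}(\bar u)d$. It belongs to $W^{2,\infty}$ by (2.6). Write $D_\mu\bar L$ and $D^2\bar L$ for the derivatives of $(u,\mu)\mapsto L^\mu(u,\bar\eta)$ at $(\bar u,\bar\mu)$. With $h:=h_v+\omega_d$, define
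$$
\mathcal J_d(v):=\begin{cases}D^2\bar L\,(v,d)^2+\Theta(h)+\Theta_T(h)&\text{if }h=0\text{ on }\Sigma\text{ and }h\le0\text{ on }\Omega,\\+\infty&\text{otherwise.}\end{cases}\tag{3.3}
$$
We now show that this value can be approached along feasible parabolic paths, as in the upper estimates of [5, Ch. 4].

**Lemma 3.1.** *Let $h\in H^2$ satisfy $h=0$ on $\Sigma$, $h\le0$ on $\Omega$ and $\Theta(h)+\Theta_T(h)<\infty$. For each $\delta>0$ there are smooth functions $\tilde h$ and $q\ge0$ such that $\|\tilde h-h\|_{2,2}\le\delta$, $\tilde h=0$ on $\Sigma$, and*
$$
\langle d\bar\eta,q\rangle\le\Theta(h)+\Theta_T(h)+\delta,\qquad \bar x+\varepsilon\tilde h\le\tfrac12\varepsilon^2q\ \text{ on }[0,T]\text{ for all small }\varepsilon>0 .
$$

*Proof.* *Step 1: Reduction to finitely many atoms.* The closed set $Z:=\{t\in\Sigma:\dot h(t)=0\}$ contains every accumulation point of $\Sigma$. Take smooth $\chi_j$ with values in $[0,1]$, equal to $0$ within distance $1/j$ of $Z$ and to $1$ beyond distance $3/j$, with $|\chi_j^{(i)}|\le Cj^i$ for $i=1,2$.

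Each component of $Z_j:=\{0<\operatorname{dist}(\cdot,Z)<3/j\}$ has length at most $6/j$ and an endpoint in $Z$, where $h=\dot h=0$. By Poincaré's inequality,
$$
j^2\|h\|_{L^2(Z_j)}+j\|\dot h\|_{L^2(Z_j)}\le C\|\ddot h\|_{L^2(Z_j)}\to0 .
$$
Since $\ddot h=0$ a.e. on $Z$, we get $\chi_jh\to h$ in $H^2$. Fix $j$ such that $h_1:=\chi_jh$ is within $\delta/2$ of $h$, and such that $\chi_j(T)=1$ if $T\in\Sigma\setminus Z$.

Let $O:=\{\operatorname{dist}(\cdot,Z)<1/(2j)\}$. The set $F:=\Sigma\setminus O$ is finite. Its points are isolated in $\Sigma$, hence are atoms. At each $\tau\in F$ we have $\dot h(\tau)\neq0$ and $\dot h_1(\tau)=\chi_j(\tau)\dot h(\tau)$.

*Step 2: Estimate near $F$.* We claim that there are numbers $q_\tau\ge0$ with $\sum_{F}\nu_\tau q_\tau\le\Theta(h)+\Theta_T(h)+\delta$, and relatively open intervals $V_\tau\ni\tau$, with the following property. If $\tilde h$ vanishes on $F$ and is close enough to $h_1$ in $C^1$, then $\bar x+\varepsilon\tilde h\le\frac12\varepsilon^2q_\tau$ on $V_\tau$ for small $\varepsilon$.

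If $\tau<T$, finiteness of $\Theta(h)$ forces $\kappa_\tau>0$. For any $0<\kappa'<\kappa_\tau$ and $b>|\dot h(\tau)|$ we then have, near $\tau$,
$$
\bar x(t)+\varepsilon\tilde h(t)\le-\tfrac12\kappa'(t-\tau)^2+\varepsilon b|t-\tau|\le\tfrac12\varepsilon^2b^2/\kappa' .
$$
The same argument, with $\Theta_T$, applies if $\tau=T$, $\dot{\bar x}(T)=0$ and $\dot h(T)<0$. In the remaining cases $\tau=T$ and either $\dot{\bar x}(T)>0$ or $\dot h(T)>0$, so we may take $q_T=0$. This proves the claim.

Shrink the $V_\tau$ so that their closures are disjoint and meet $\Sigma$ only at $\tau$. Choose a smooth $q\ge0$ equal to $q_\tau$ on $V_\tau$ and to $0$ on $\Sigma\setminus F$.

*Step 3: Smoothing.* The compact set $E:=[0,T]\setminus(O\cup\bigcup V_\tau)$ does not meet $\Sigma$. Let $\psi\ge0$ be smooth with zero set $\Sigma$, and fix a small $\delta'>0$. Then $h_1-\delta'\psi<0$ on $E\cap\Omega$.

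By mollifying $h_1$ and correcting finitely many values, we find a smooth $h_2$ that vanishes on $O\cup F$ and is arbitrarily close to $h_1$ in $H^2$. The function $\tilde h:=h_2-\delta'\psi$ is then zero on $\Sigma$, nonpositive on $O$ and negative on $E\cap\Omega$. Thus $\bar x+\varepsilon\tilde h\le0$ on $O\cup E$ for small $\varepsilon$, and Step 2 covers the rest of $[0,T]$. □

**Proposition 3.2.** *Let $\mathcal J_d(v)<\infty$ and $\delta>0$. There are $\tilde v,w\in\mathcal U$ with $\|\tilde v-v\|_2\le\delta$ such that, for small $\varepsilon>0$, the control $\hat u_\varepsilon:=\bar u+\varepsilon\tilde v+\frac12\varepsilon^2w$ is feasible for $(\mathcal P^{\bar\mu+\varepsilon d})$ and*
$$
J^{\bar\mu+\varepsilon d}(\hat u_\varepsilon)\le J(\bar u)+\varepsilon D_\mu\bar L\,d+\tfrac12\varepsilon^2\big(\mathcal J_d(v)+\delta\big).
$$

*Proof.* Apply Lemma 3.1 to $h=h_v+\omega_d$ with a tolerance $\delta'$. Take $v_0\in\mathcal U$ with $\|v_0-v\|_2\le\delta'$, and put $\tilde v:=v_0+R(\tilde h-\omega_d-h_{v_0})$. Then $\tilde v\in\mathcal U$, $\|\tilde v-v\|_2\le C\delta'$, and $h_{\tilde v}+\omega_d=\tilde h$ on $\Omega_{\sigma/2}$.

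Let $e\in C[0,T]$ be the second derivative of $(u,\mu)\mapsto G^\mu(u)$ at $(\bar u,\bar\mu)$ in the direction $(\tilde v,d)$. Choose a smooth $\varphi$ with $-2\delta'\le\varphi+e+q\le-\delta'$, and put $w:=R\varphi$. Uniformly on $\Omega_{\sigma/2}$,
$$
G^{\bar\mu+\varepsilon d}(\hat u_\varepsilon)=\bar x+\varepsilon\tilde h+\tfrac12\varepsilon^2(\varphi+e)+o(\varepsilon^2).
$$
Off $\Omega_{\sigma/2}$ we have $\bar x\le-c$. So $\hat u_\varepsilon$ is feasible for small $\varepsilon$, and
$$
-\langle d\bar\eta,G^{\bar\mu+\varepsilon d}(\hat u_\varepsilon)\rangle\le\tfrac12\varepsilon^2\big(\Theta(h)+\Theta_T(h)+C\delta'\big).
$$
Add the second-order expansion of $L^{\bar\mu+\varepsilon d}(\hat u_\varepsilon,\bar\eta)$, use $D_uL(\bar u,\bar\eta)=0$, and take $\delta'$ small. □

## 4 Stability analysis

**Definition 4.1.** A smooth extension has *uniform quadratic growth* if there are $c,\rho>0$ such that
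$$
J^\mu(\hat u)\ge J^\mu(u)+c\|\hat u-u\|_2^2\tag{4.1}
$$
whenever $\|\mu-\bar\mu\|\le\rho$, $u\in U_\rho$ is stationary for $(\mathcal P^\mu)$, and $\hat u\in U_\rho$ is feasible for $(\mathcal P^\mu)$.

It is *Lipschitz stable* if, for some $\rho>0$ and all $\mu$ near $\bar\mu$, $(\mathcal P^\mu)$ has exactly one stationary point $u^\mu$ in $U_\rho$, this point is a local solution, and $\mu\mapsto u^\mu$ is continuous into $L^\infty$ and Lipschitz into $L^2$.

We shall use a form of (4.1) that allows infeasible competitors. It is proved in subsection 4.3.

**Proposition 4.2.** *Assume (SC). For every smooth extension there are $c,C,\rho>0$ with the following property. Let $\|\mu-\bar\mu\|\le\rho$, and let $u\in U_\rho$ be stationary for $(\mathcal P^\mu)$ with multiplier $d\eta$. If $\hat u\in U_\rho$, $\zeta\in C^1[0,T]$ and $G^\mu(\hat u)\le\zeta$, then*
$$
J^\mu(\hat u)+\langle d\eta,\zeta\rangle-J^\mu(u)\ge c\|\hat u-u\|_2^2-C\|\zeta\|_{1,\infty}^2.\tag{4.2}
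$$

Here is the main result, proved in Section 5.

**Theorem 4.3.** *Let $\bar u$ be a stationary point of $(\mathcal P)$, and assume (A0)–(A3). The following are equivalent.*

*(a) Condition (SC) holds.*

*(b) Every stable extension has uniform quadratic growth.*

*(c) Every stable extension is Lipschitz stable.*

*(d) Every smooth extension has uniform quadratic growth and is Lipschitz stable.*

*Suppose they hold, and fix a smooth extension. For $\mu,\mu'$ near $\bar\mu$, the multiplier of $u^\mu$ is unique, $u^\mu$ is bounded in $H^1$, and*
$$
\|u^\mu-u^{\mu'}\|_2+\|y^\mu-y^{\mu'}\|_{1,2}+\|\eta^{2,\mu}-\eta^{2,\mu'}\|_2\le C\|\mu-\mu'\|,\tag{4.3}
$$
$$
\|u^\mu-u^{\mu'}\|_r+\|y^\mu-y^{\mu'}\|_{1,r}\le C\|\mu-\mu'\|^{\frac12+\frac1r},\qquad2\le r\le\infty.\tag{4.4}
$$
*No exponent in (4.4) can be increased in the class of smooth extensions.*

*If the extension is stable, then $p^{2,\mu}:=p^{1,\mu}-\eta^{2,\mu}g_y^{(1),\mu}(y^\mu)$ is Lipschitz in $\mu$ for the $H^1$ norm, and*
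$$
\|u^\mu-u^{\mu'}\|_\infty+\|y^\mu-y^{\mu'}\|_{1,\infty}+\|p^{2,\mu}-p^{2,\mu'}\|_{1,\infty}+\|\eta^{2,\mu}-\eta^{2,\mu'}\|_\infty\le C\|\mu-\mu'\|^{2/3}.\tag{4.5}
$$

In particular, all conclusions of [13, Th. 4.3] hold under (SC), and under no weaker condition. For the rest of this section we fix a smooth extension. Lemmas 4.4–4.7 do not use (SC).

### 4.1 Regularity of perturbed stationary points

**Lemma 4.4.** *Fix $\rho\in(0,1]$. Let $\mu_k\to\bar\mu$, and let $\gamma_k\to0$ in $\mathcal V$. Let $u_k\in U_\rho$ be feasible for $(\mathcal P^{\mu_k})$, with $u_k\to\bar u$ in $L^2$. Suppose that $d\eta_k\ge0$ satisfies*
$$
\langle d\eta_k,G^{\mu_k}(u_k)\rangle=0,\qquad(D_uL^{\mu_k}(u_k,\eta_k)-\gamma_k,\,u-u_k)\ge0\quad\text{for all }u\in U_\rho.\tag{4.6}
$$
*Then $d\eta_k$ is bounded and converges weakly-$*$ to $d\bar\eta$, its support lies in $\Omega_{\sigma/4}$ for large $k$, and $p_k^1\to\bar p^1$ uniformly.*

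*Proof.* The assertion on the supports holds because $G^{\mu_k}(u_k)\to\bar x$ uniformly. Take $u=\bar u+sv^\circ\in U_\rho$ with $s$ as in (2.4). By (2.5), for large $k$,
$$
G^{\mu_k}(u_k)+DG^{\mu_k}(u_k)(u-u_k)\le-c\quad\text{on }[0,T].\tag{4.7}
$$
Together with (4.6), this bounds the mass of $d\eta_k$.

Along a subsequence with weak-$*$ limit $d\eta$, we have $\eta_k^1\to\eta^1$ boundedly a.e. By (2.1) and (2.2), the costates converge uniformly and $D_uL^{\mu_k}(u_k,\eta_k)\to D_uL(\bar u,\eta)$ in $L^2$. Since $\bar u$ is the center of $U_\rho$, the limit of (4.6) says that $d\eta$ is a multiplier for $\bar u$. Hence $d\eta=d\bar\eta$. □

In Lemmas 4.5 and 4.6, $\|\mu-\bar\mu\|\le\rho$, and $u\in U_\rho$ is stationary for $(\mathcal P^\mu)$ with state $y$ and multiplier $d\eta$. Constants are uniform in these objects, and $o(1)$ tends to zero with $\rho$, uniformly in them and in time. Put
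$$
x:=G^\mu(u),\qquad a:=g_u^{(1),\mu}(u,y),\qquad A:=aS^{-1}a^\top .
$$
Then $a=o(1)$ and $A\ge c|a|^2$. By Lemma 4.4, $d\eta$ is bounded and $p^1=\bar p^1+o(1)$.

Hager's theorem [12] gives Lipschitz controls when $a$ stays away from zero on the contact set. The next lemma needs no lower bound on $|a|$.

**Lemma 4.5.** *For small $\rho$, we have $u\in H^1$, $x\in C^1$, and*
$$
\|\dot u\|_2\le C,\qquad|\dot u|\,dt\le C(dt+|a|\,d\eta).\tag{4.8}
$$
*If $t,r\in(0,T)$, $0<|r-t|<\rho$, and $I_{t,r}$ is the closed interval with endpoints $t$ and $r$, then*
$$
\frac{\dot x(r)-\dot x(t)}{r-t}\ge(1-o(1))A(r)\frac{d\eta(I_{t,r})}{|r-t|}+\ddot{\bar x}(r)-o(1).\tag{4.9}
$$

*Proof.* *Step 1: Increments.* Let $\nu:=\eta^1(t)-\eta^1(r)$. This number is bounded and has the sign of $r-t$. Suppose first that $t$ and $r$ belong to the set of full measure where $\hat H_u^\mu=0$. Since $y$ and $p^1$ are uniformly Lipschitz, the map
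$$
w\mapsto\hat H^\mu_u(w,y(r),p^1(r),\eta^1(t))
$$
equals $\nu a(r)$ at $u(r)$ and is $O(|r-t|)$ at $u(t)$. Its derivative between these points is $S(r)+o(1)$. Hence
$$
u(r)-u(t)=\nu\,(S(r)^{-1}+o(1))\,a(r)^\top+O(|r-t|).\tag{4.10}
$$
So $u$ has a right-continuous representative with left limits. For this representative, $\hat H^\mu_u=0$ and (4.10) hold throughout $(0,T)$.

Let $\dot x=g^{(1),\mu}(u,y)$ denote the right derivative. Varying the control and the state in turn, we get
$$
\dot x(r)-\dot x(t)=a(r)(u(r)-u(t))+o(1)|u(r)-u(t)|^2+(\ddot{\bar x}(r)+o(1))(r-t).
$$
Insert (4.10), and use $a=o(1)$ and $\nu^2|a(r)|^2\le C|\nu|A(r)$. This gives
$$
\dot x(r)-\dot x(t)=(1+o(1))\,\nu A(r)+(\ddot{\bar x}(r)+o(1))(r-t).\tag{4.11}
$$

*Step 2: Continuity.* Let $t\uparrow r$ in (4.11). The jump of $\dot x$ at $r$ is at least $\frac12A(r)\,d\eta(\{r\})$. An atom is a maximum point of $x$, where this jump cannot be positive. Hence $a(r)\,d\eta(\{r\})=0$ for every $r\in(0,T)$. By (4.10), $u$ is continuous. Thus $\dot x$ is continuous and vanishes at interior contact points.

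Formula (4.11) gives (4.9) with the left endpoint of $I_{t,r}$ removed. If $t<r$, we restore that endpoint by applying (4.11) at $t'\uparrow t$. If $r<t$, we use $A(r)\,d\eta(\{r\})=0$.

*Step 3: The $H^1$ bound.* If $t<r$ are contact points, (4.11) gives $\nu|a(r)|^2\le C(r-t)$. Then (4.10) yields
$$
|u(r)-u(t)|^2\le C(r-t)\big(r-t+d\eta(]t,r])\big).
$$
On intervals without contact points, $u$ is uniformly Lipschitz by (4.10). Splitting $[t,r]$ at its first and last contact points extends the inequality to all $t<r<t+\rho$. Integration gives $\int_0^{T-s}|u(t+s)-u(t)|^2dt\le Cs^2$ for small $s$, which is the first bound in (4.8). The second follows by summing (4.10) over fine partitions, since $a$ is continuous. □

### 4.2 Stability of multipliers

When $a\not\equiv0$, $DG^\mu(u)$ no longer maps $L^2$ into $H^2$. We replace the open mapping argument of [13] by an energy estimate of the kind used by Friedrichs [11].

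**Lemma 4.6.** *Let $\rho$ be small. Let $d\lambda$ be a signed measure supported in $\Omega_{\sigma/4}$, and put $\xi(t):=\int_t^Td\lambda(]s,T])\,ds$ and $w:=DG^\mu(u)^\top d\lambda$. Then*
$$
\|\xi\|_2\le C\|w\|_2,\qquad|\langle d\lambda,\varphi\rangle|\le C\|w\|_2\|\varphi\|_{2,2}\quad\text{for all }\varphi\in H^2.
$$

*Proof.* The function $\xi$ is affine on a fixed interval starting at $0$, so $|\xi(0)|+|\dot\xi(0)|\le C\|\xi\|_2$. Since
$$
\langle d\lambda,\varphi\rangle=-\dot\xi(0)\varphi(0)+\xi(0)\dot\varphi(0)+\int_0^T\xi\ddot\varphi\,dt,
$$
the second estimate follows from the first.

*Step 1: An equation for $\xi$.* Put $C_1:=g_y^{(1),\mu}(u,y)$, $C_2:=\dot C_1+C_1f_y^\mu$ and $N:=C_1f^\mu_u=\bar N+o(1)$. By (4.8), $C_2$ is bounded in $L^2$. If $z$ is the linearized state at $u$, the time derivative of $DG^\mu(u)v$ is $C_1z+av$. Two integrations by parts give
$$
w=\xi N-\dot\xi a+\pi f_u^\mu,\qquad\text{where}\quad-\dot\pi=\pi f_y^\mu+\xi C_2,\quad\pi(T)=0.\tag{4.12}
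$$
In particular $|\pi(t)|\le C\|\xi\|_{L^2(t,T)}$. For $b\ge1$ let $|\xi|_b^2:=\int_0^T e^{bt}|\xi|^2dt$. Fubini's theorem gives $|\pi|_b\le Cb^{-1/2}|\xi|_b$.

*Step 2: Localization.* Let $E$ be a component of $[0,T]\setminus\Omega_{\sigma/2}$. If $T\in E$, then $\xi=0$ on $E$. Otherwise, let $E'\subset\Omega_{\sigma/2}$ be the adjacent interval of length $\sigma/4$ to the right of $E$. The function $\xi$ is affine on $E\cup E'$, so $\int_E|\xi|^2\le C\int_{E'}|\xi|^2$. The weight $e^{bt}$ is increasing, so (A2) gives
$$
\int_0^Te^{bt}|\bar N|^2|\xi|^2dt\ge c|\xi|_b^2,\qquad\text{with }c\text{ independent of }b.\tag{4.13}
$$

*Step 3: The term containing $\dot a$.* Let $D:=\int_0^T|\dot a||\xi|^2dt$ and $B:=\max|a||\xi|^2$. We have $|\dot a|\le o(1)(1+|\dot u|)$, so the second bound in (4.8) gives $D\le o(1)(\|\xi\|_2^2+B)$. Since $\xi(T)=0$, (4.12) gives
$$
B\le D+2\|\dot\xi a\|_2\|\xi\|_2\le D+C(\|\xi\|_2^2+\|w\|_2^2).
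$$
Therefore $D\le o(1)(\|\xi\|_2^2+\|w\|_2^2)$.

*Step 4: The energy estimate.* Multiply (4.12) by $e^{bt}\xi\bar N^\top$ and integrate. The term containing $\dot\xi$ becomes
$$
\tfrac12a(0)\bar N(0)^\top|\xi(0)|^2+\tfrac12\int_0^T|\xi|^2\,\frac d{dt}\big(e^{bt}a\bar N^\top\big)\,dt,
$$
which is controlled by Step 3 and $a=o(1)$. With (4.13) we obtain
$$
c|\xi|_b^2\le C_b\|w\|_2\|\xi\|_2+Cb^{-1/2}|\xi|_b^2+C_b\,o(1)(\|\xi\|_2^2+\|w\|_2^2),
$$
where only $C_b$ depends on $b$. Choose $b$ large, and then $\rho$ small. □

### 4.3 The uniform growth condition (proof of Proposition 4.2)

When the order is preserved, the curvature term comes from the slack of the competitor on the support of the multiplier. When the order drops, a competitor can remove this slack by acting on a short time interval, but it then pays through the term $\|v_k-v\|_S^2$ of (3.1). The next lemma bounds the sum of the two contributions.

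**Lemma 4.7.** *Let $\mu_k\to\bar\mu$, and let $u_k$ be stationary for $(\mathcal P^{\mu_k})$ with multiplier $d\eta_k$. Suppose that $u_k,\hat u_k\to\bar u$ in $L^\infty$, that $0<\varepsilon_k\to0$, and that $v_k:=(\hat u_k-u_k)/\varepsilon_k\rightharpoonup v$ in $\mathcal V$. Suppose also that $G^{\mu_k}(\hat u_k)\le\zeta_k$, where $\zeta_k=o(\varepsilon_k)$ in $C^1$. Then*
$$
\Delta_k:=2\varepsilon_k^{-2}\big(J^{\mu_k}(\hat u_k)+\langle d\eta_k,\zeta_k\rangle-J^{\mu_k}(u_k)\big)
$$
*satisfies*
$$
\Delta_k\ge\mathcal Q(v)+\alpha\|v_k-v\|_2^2+o(1)\qquad\text{and}\qquad\liminf\Delta_k\ge\mathcal Q^\sharp(v).
$$

*Proof.* *Step 1: Expansion.* Put $x_k:=G^{\mu_k}(u_k)$, $\hat x_k:=G^{\mu_k}(\hat u_k)-\zeta_k\le0$ and $b_k:=-2\varepsilon_k^{-2}\langle d\eta_k,\hat x_k\rangle\ge0$.

Consider (2.2) along the segment $[u_k,\hat u_k]$. By Lemma 4.4 and $g_u^{(1)}\equiv0$, the coefficients $\hat H_{uu}$ and $\hat H_{uy}$ converge uniformly to their reference values, and $\hat H_{yy}$ converges in $L^1$. So $D^2_{uu}L^{\mu_k}(\cdot,\eta_k)$ converges in norm to $\mathcal Q$ along this segment. Taylor's formula and (3.1) give
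$$
\Delta_k=\mathcal Q(v)+\|v_k-v\|_S^2+b_k+o(1).\tag{4.14}
$$
This proves the first inequality.

For the second, we may pass to a subsequence and assume that $b_k$ is bounded. The functions $(\hat x_k-x_k)/\varepsilon_k$ converge uniformly to $h_v$. Their absolute values have $d\eta_k$-integral $\varepsilon_kb_k/2\to0$. Hence $h_v=0$ on $\Sigma$, and it remains to prove
$$
\liminf\big(\|v_k-v\|_S^2+b_k\big)\ge\Theta(h_v).\tag{4.15}
$$

*Step 2: Time shift.* Let $I\subset\operatorname{int}I'$ be compact intervals in $(0,T)$, such that the endpoints of $I$ are not atoms of $d\bar\eta$. We claim that, for each $\theta\ne0$,
$$
-\frac2{\varepsilon_k^2}\int_I\hat x_k\,d\eta_k+\int_{I'}v_k^\top Sv_k\,dt\ge\int_I\big(2\theta\dot h_v+\theta^2\ddot{\bar x}\big)\,d\bar\eta+o(1).\tag{4.16}
$$
Let $\theta>0$. We drop the index $k$ except on $v_k$. Put $s:=\theta\varepsilon$ and $W(r):=d\eta(I\cap[r-s,r])$. The function $W$ is uniformly bounded, and it vanishes off $I'$ for large $k$. Since $\hat x\le0$,
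$$
-\int_I\hat x\,d\eta\ge\int_I\big(\hat x(t+s)-\hat x(t)\big)\,d\eta(t)=\int_0^TW\dot{\hat x}\,dr.\tag{4.17}
$$
Expanding $g^{(1),\mu}$ and using (2.3), we have, uniformly in time,
$$
\dot{\hat x}=\dot x+\varepsilon av_k+\varepsilon(\dot h_v+o(1))+o(1)\varepsilon^2|v_k|^2.
$$
The last two terms contribute $\varepsilon^2\big(\theta\int_I\dot h_v\,d\bar\eta+o(1)\big)$ to (4.17).

For the first term, use that $\dot x=0$ on $I\cap\operatorname{supp}d\eta$, and apply (4.9). With integrals taken over $t\in I\cap[r-s,r]$,
$$
\begin{aligned}
W(r)\dot x(r)&=\int\big(\dot x(r)-\dot x(t)\big)\,d\eta(t)\\
&\ge(1-o(1))A(r)\int d\eta([t,r])\,d\eta(t)+(\ddot{\bar x}(r)-o(1))\int(r-t)\,d\eta(t).
\end{aligned}
$$
The integral in $r$ of the last term is $\frac12s^2\big(\int_I\ddot{\bar x}\,d\bar\eta+o(1)\big)$. By symmetry of the product measure, $\int d\eta([t,r])\,d\eta(t)\ge\frac12W(r)^2$. Since $|av_k|^2\le A\,v_k^\top Sv_k$, Young's inequality gives
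$$
\tfrac12(1-o(1))AW^2+\varepsilon W\,av_k\ge-\tfrac12(1+o(1))\,\varepsilon^2\,v_k^\top Sv_k\,\mathbf 1_{I'} .
$$
Inserting these estimates in (4.17) proves (4.16).

For $\theta<0$, take $W(r):=d\eta(I\cap[r,r+|s|])$. The last integrand in (4.17) becomes $-W\dot{\hat x}$, and the same computation applies, using (4.9) with $r<t$.

*Step 3: Summation.* Take finitely many $\tau_i\in\mathcal T$, numbers $\theta_i\neq0$, and intervals $I_i\ni\tau_i$ as above with disjoint $I_i'$. By weak convergence,
$$
\int_{I'_i}v_k^\top Sv_k\,dt=\int_{I'_i}(v_k-v)^\top S(v_k-v)\,dt+\int_{I'_i}v^\top Sv\,dt+o(1).
$$
Sum (4.16) over $i$, let $k\to\infty$, and then shrink each $I_i'$ to $\tau_i$. The left side of (4.15) is at least $\sum_i\nu_{\tau_i}(2\theta_i\dot h_v(\tau_i)-\kappa_{\tau_i}\theta_i^2)$. The supremum of these sums is $\Theta(h_v)$. □

*Proof of Proposition 4.2.* We argue by contradiction, as in [13, Prop. 4.2]. Suppose (4.2) fails for $c=\rho=1/k$ and $C=k$. With $\varepsilon_k:=\|\hat u_k-u_k\|_2$, its left side is less than $\varepsilon_k^2/k-k\|\zeta_k\|_{1,\infty}^2$. It is also at least
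$$
L^{\mu_k}(\hat u_k,\eta_k)-L^{\mu_k}(u_k,\eta_k)\ge-C\varepsilon_k^2 .
$$
So $\varepsilon_k>0$, $\zeta_k=o(\varepsilon_k)$ in $C^1$, and $\limsup\Delta_k\le0$. Along a subsequence $v_k\rightharpoonup v$. The second inequality of Lemma 4.7 and (SC) give $v=0$. The first then gives $\Delta_k\ge\alpha+o(1)$, a contradiction. □

## 5 Proof of Theorem 4.3

We prove existence, the Lipschitz estimate and necessity in turn. Lemmas 5.1 and 5.2 assume (SC) and concern a fixed smooth extension.

For existence we use Stegall's variational principle [19], in the form given in [8, §1.4]: *if $F$ is lower semicontinuous and bounded below on a nonempty closed bounded subset of a Hilbert space, then $F-(\gamma,\cdot)$ attains its minimum on that subset for a dense set of $\gamma$.*

**Lemma 5.1.** *For $\mu$ near $\bar\mu$, $(\mathcal P^\mu)$ has a stationary point $u^\mu$ such that $\|u^\mu-\bar u\|_\infty\to0$ as $\mu\to\bar\mu$.*

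*Proof.* Fix $\rho\le1$ so small that Proposition 4.2 applies and $H_{uu}(w,\bar y(t),\bar p^1(t))\ge\frac34\alpha I$ whenever $|w-\bar u(t)|\le\rho$.

The controls in $U_\rho$ that are feasible for $(\mathcal P^\mu)$ form a closed bounded subset of $\mathcal V$, on which $J^\mu$ is continuous. For $\mu$ near $\bar\mu$ and a suitable $C$, this set contains $\tilde u:=\bar u+C\|\mu-\bar\mu\|v^\circ$. So, for a dense set of $\gamma$, the function $J^\mu-(\gamma,\cdot)$ has a minimizer $u$ on it.

Compare $u$ with $\tilde u$, and apply (4.2) at $(\bar u,\bar\mu)$ with the competitor $u$ and a constant $\zeta=C\|\mu-\bar\mu\|$. This gives
$$
\|u-\bar u\|_2^2\le C(\|\mu-\bar\mu\|+\|\gamma\|_2).
$$
For $(\mu,\gamma)$ near $(\bar\mu,0)$ the qualification condition (4.7) therefore holds at $u$. The Lagrange multiplier rule [5, §3.1] provides $d\eta\ge0$ satisfying (4.6).

By Lemma 4.4, for $(\mu,\gamma)$ near $(\bar\mu,0)$ the function
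$$
w\mapsto\hat H^\mu(w,y(t),p^1(t),\eta^1(t))
$$
has Hessian at least $\frac\alpha2I$ on the ball $|w-\bar u(t)|\le\rho$. Its gradient at $\bar u(t)$ tends to zero, uniformly in $t$, as $(\mu,\gamma)\to(\bar\mu,0)$. Hence its minimizer $\Upsilon(t)$ on the ball is interior, and $\|\Upsilon-\bar u\|_\infty\to0$. Testing (4.6) with $\Upsilon$ gives $\|u-\Upsilon\|_2\le2\|\gamma\|_2/\alpha$.

Now fix $\mu$ and let $\gamma_k\to0$. Along a subsequence, $y_k$ and $p_k^1$ converge uniformly, $d\eta_k$ converges weakly-$*$, and $\eta_k^1$ converges a.e. By strong convexity $\Upsilon_k$ converges a.e., so $\Upsilon_k$ and $u_k$ have a common limit $u^\mu$ in $L^2$. Feasibility, complementarity, the state and costate equations, and the equation $\hat H_u^\mu=0$ satisfied by $\Upsilon_k$ all pass to the limit. So does the bound on $\|\Upsilon_k-\bar u\|_\infty$. □

**Lemma 5.2.** *Let $\rho$ be small. For $i=1,2$, let $\|\mu_i-\bar\mu\|\le\rho$ and let $u_i\in U_\rho$ be stationary for $(\mathcal P^{\mu_i})$ with multiplier $d\eta_i$. Then*
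$$
\|u_1-u_2\|_2+\|\eta_1^2-\eta_2^2\|_2\le C\|\mu_1-\mu_2\|.
$$

*Proof.* Put $e:=\|u_1-u_2\|_2$ and $\delta:=\|\mu_1-\mu_2\|$. By stationarity,
$$
DG^{\mu_1}(u_1)^\top(d\eta_1-d\eta_2)=D_uL^{\mu_2}(u_2,\eta_2)-D_uL^{\mu_1}(u_1,\eta_2).
$$
So (2.5) and Lemma 4.6 give
$$
\|\eta_1^2-\eta^2_2\|_2\le C(e+\delta),\qquad|\langle d\eta_1-d\eta_2,\varphi\rangle|\le C(e+\delta)\|\varphi\|_{2,2}.\tag{5.1}
$$
Let $\zeta_1:=G^{\mu_1}(u_2)-G^{\mu_2}(u_2)$ and $\zeta_2:=G^{\mu_2}(u_1)-G^{\mu_1}(u_1)$. By (2.6) and (4.8), $\|\zeta_i\|_{2,2}\le C\delta$.

Apply (4.2) at $u_1$ with $(u_2,\zeta_1)$, apply it at $u_2$ with $(u_1,\zeta_2)$, and add. With $\Lambda:=L^{\mu_1}(\cdot,\eta_1)-L^{\mu_2}(\cdot,\eta_1)$, the result is
$$
2ce^2-C\delta^2\le\Lambda(u_2)-\Lambda(u_1)+\langle d\eta_2-d\eta_1,\zeta_2\rangle .
$$
By (2.5) and (5.1), the right side is at most $C\delta(e+\delta)$. Hence $e\le C\delta$, and (5.1) gives the estimate for the multipliers. □

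For necessity we make the constraint inactive off $\Sigma$. This is a standard device in characterizations of stability; compare [10, 2].

**Lemma 5.3.** *Each of (b) and (c) implies (SC).*

*Proof.* Let $v\ne0$ satisfy $\mathcal Q^\sharp(v)<\infty$, and choose a smooth $\gamma$ with $(\gamma,v)>0$. Choose a smooth $\psi\ge0$ on $[0,T]$ with zero set $\Sigma$, such that $\ddot\psi=0$ on $\Sigma\cap(0,T)$, and $\dot\psi(T)<0$ if $T$ is an isolated point of $\Sigma$. Consider the stable extension
$$
g^\mu:=g-\mu_1\psi(t),\qquad\ell^\mu:=\ell-\mu_2\gamma(t)^\top u,\qquad\mu\in\mathbb R^2\text{ near }0 .
$$

Fix a small $\mu_1>0$. We take $(\mathcal P'):=(\mathcal P^{(\mu_1,0)})$ as reference problem, with parameter $\mu_2$. The control $\bar u$ is stationary for $(\mathcal P')$ with multiplier $d\bar\eta$, and (A0)–(A3) hold. The contact set is now $\Sigma$, while $h_v$, $\mathcal Q$ and $\Theta$ are unchanged.

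For $(\mathcal P')$, the term $\Theta_T(h)$ vanishes whenever $h=0$ on $\Sigma$. Indeed, if $T$ is isolated in $\Sigma$, the constraint has positive slope at $T$. If $T$ is an accumulation point of $\Sigma$, then $\dot h(T)=0$. So the functional (3.3) of $(\mathcal P')$ is
$$
\mathcal J_d=\mathcal Q^\sharp-2d\,(\gamma,\cdot),\qquad d\in\mathbb R .
$$

Under (b), $(\mathcal P')$ has quadratic growth at $\bar u$. Proposition 3.2 with $d=0$ gives $\mathcal Q^\sharp(v)\ge2c\|v\|_2^2>0$.

Under (c), $\bar u$ is a local solution of $(\mathcal P')$, and the same proposition gives $\mathcal Q^\sharp\ge0$ on $\mathcal V$. Write $J_\varepsilon:=J-\varepsilon(\gamma,\cdot)$ and $u_\varepsilon:=u^{(\mu_1,\varepsilon)}$. The control $u_\varepsilon$ is feasible for $(\mathcal P')$, tends to $\bar u$ in $L^\infty$, and satisfies $\|u_\varepsilon-\bar u\|_2\le C\varepsilon$. Hence
$$
J_\varepsilon(u_\varepsilon)\ge J_\varepsilon(\bar u)-C_0\varepsilon^2
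$$
for some $C_0$ and all small $\varepsilon>0$.

Given $s>0$, let $\hat u_\varepsilon$ be the path of Proposition 3.2 for $sv$, with $d=\delta=1$. The quotients $(\hat u_\varepsilon-u_\varepsilon)/\varepsilon$ are bounded in $\mathcal V$. Since $\mathcal Q^\sharp\ge0$, Lemma 4.7 yields $J_\varepsilon(\hat u_\varepsilon)\ge J_\varepsilon(u_\varepsilon)-o(\varepsilon^2)$. Therefore
$$
s^2\mathcal Q^\sharp(v)-2s(\gamma,v)+1\ge-2C_0\qquad\text{for all }s>0 .
$$
This forces $\mathcal Q^\sharp(v)>0$. □

*Proof of Theorem 4.3.* Clearly (d) implies (b) and (c), and each of these implies (a) by Lemma 5.3.

Assume (a) and fix a smooth extension. Proposition 4.2 with $\zeta=0$ is uniform quadratic growth. Lemma 5.1 provides $u^\mu$, which is a local solution by (4.1). Lemma 5.2 gives uniqueness of $u^\mu$ and of its multiplier and, with the state equation, (4.3).

The $H^1$ bound is (4.8). The interpolation inequality
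$$
\|w\|_r\le C\|w\|_2^{1/2+1/r}\|w\|_{1,2}^{1/2-1/r}
$$
then gives (4.4), and in particular continuity in $L^\infty$. This proves (d). Optimality of the exponents is shown in Example 7.2.

For a stable extension $a\equiv0$, so $u^\mu$ is uniformly Lipschitz in time by (4.8). The same holds for $\eta^{2,\mu}$, since the multipliers are bounded. As in [9, 13], the inequality $\|w\|_\infty\le C\|w\|_2^{2/3}\|w\|_{1,\infty}^{1/3}$ gives the bounds on $u^\mu$ and $\eta^{2,\mu}$ in (4.5). The remaining bounds follow from Gronwall's lemma, applied to the state equation and to
$$
-\dot p^2=H^\mu_y(u,y,p^2)+\eta^2g_y^{(2),\mu}(u,y),\qquad p^2(T)=\phi^\mu_y(y(T)).\qquad\square
$$

## 6 Sensitivity analysis

We match Proposition 3.2 with a lower estimate. This follows the general scheme of [5, Ch. 4]; see [6, 7] for abstract versions based on curvature functionals and second subderivatives.

**Theorem 6.1.** *Assume (A0)–(A3) and (SC). For every smooth extension and every $d\in M$, the functional $\mathcal J_d$ has a unique minimizer $v_d$. As $\varepsilon\downarrow0$,*
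$$
\varepsilon^{-1}(u^{\bar\mu+\varepsilon d}-\bar u)\to v_d\quad\text{strongly in }L^2,
$$
$$
J^{\bar\mu+\varepsilon d}(u^{\bar\mu+\varepsilon d})=J(\bar u)+\varepsilon D_\mu\bar L\,d+\tfrac12\varepsilon^2\mathcal J_d(v_d)+o(\varepsilon^2).
$$

*Proof.* The functional $\mathcal J_d$ is finite at $-R\omega_d$. The term $\Theta$ is quadratic on its domain and $\Theta_T$ is convex. So, for $v,v'$ in the domain of $\mathcal J_d$,
$$
\tfrac12\mathcal J_d(v)+\tfrac12\mathcal J_d(v')-\mathcal J_d\big(\tfrac{v+v'}2\big)\ge\tfrac14\mathcal Q^\sharp(v-v').
$$
By (SC) there is at most one minimizer.

With $\mu=\bar\mu+\varepsilon d$, put
$$
v_\varepsilon:=\frac{u^\mu-\bar u}\varepsilon,\qquad h^\varepsilon:=\frac{G^\mu(u^\mu)-\bar x}\varepsilon,\qquad E_\varepsilon:=\frac{2}{\varepsilon^2}\big(J^\mu(u^\mu)-J(\bar u)-\varepsilon D_\mu\bar L\,d\big).
$$
By (4.1) and Proposition 3.2, $\limsup E_\varepsilon\le\inf\mathcal J_d$.

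By (4.3), every sequence $\varepsilon\downarrow0$ has a subsequence along which $v_\varepsilon\rightharpoonup v$. By (2.6) and (4.8), $h^\varepsilon$ is bounded in $H^2$, so it converges in $C^1$ to $h:=h_v+\omega_d$. Expanding $L^\mu(u^\mu,\bar\eta)$ and using (3.1), we get
$$
E_\varepsilon=D^2\bar L\,(v,d)^2+\|v_\varepsilon-v\|_S^2-2\varepsilon^{-1}\langle d\bar\eta,h^\varepsilon\rangle+o(1).
$$
We have $h^\varepsilon\le0$ on $\Omega$, and $E_\varepsilon$ is bounded above. Hence $h\le0$ on $\Omega$ and $h=0$ on $\Sigma$.

For $\tau\in\mathcal T$, evaluate $\bar x+\varepsilon h^\varepsilon\le0$ at $\tau+\theta\varepsilon$. This gives
$$
-2h^\varepsilon(\tau)/\varepsilon\ge2\theta\dot h(\tau)-\kappa_\tau\theta^2+o(1).
$$
The same holds at $T$, for $\theta\le0$, if $\nu_T>0$ and $\dot{\bar x}(T)=0$. Summing over finite sets of atoms and taking the supremum, we obtain
$$
\mathcal J_d(v)+\limsup\|v_\varepsilon-v\|_S^2\le\limsup E_\varepsilon\le\inf\mathcal J_d,\qquad\mathcal J_d(v)\le\liminf E_\varepsilon .
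$$
So $v$ is the minimizer, $v_\varepsilon\to v$ strongly, and $E_\varepsilon\to\mathcal J_d(v)$. By uniqueness the whole family converges. □

## 7 Examples

For $c_0,\kappa\ge0$, consider
$$
\min\ \tfrac12\int_0^2u^2dt-\tfrac{c_0}2y_1(2)^2,\qquad\dot y_1=y_2,\quad\dot y_2=u,\quad y(0)=(-\tfrac16,\tfrac12),\quad y_1\le\tfrac\kappa2(t-1)^2.\tag{7.1}
$$
The control $\bar u=-(1-t)_+$ has state $\bar y_1=-\frac16(1-t)_+^3$. It is stationary, with multiplier the unit mass at $t=1$. Assumptions (A0)–(A3) hold, and $\kappa_1=\kappa$.

**Example 7.1 (Condition (SC) is strictly weaker than (3.2)).** Here $\mathcal Q(v)=\int_0^2 v^2dt-c_0h(2)^2$, where $h=h_v$ solves $\ddot h=v$ with $h(0)=\dot h(0)=0$. Under the constraints $h(1)=0$, $\dot h(1)=s$ and $h(2)=1$, the minimum of $\int v^2$ is $4s^2+3(1-s)^2$. The curvature term is $s^2/\kappa$. Minimizing over $s$ shows that
$$
(3.2)\iff c_0<\frac{12}7,\qquad\qquad\text{(SC)}\iff c_0<\frac{12\kappa+3}{7\kappa+1}.
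$$
For $\kappa=0$ the second threshold is $3$. In that case the contact set is $[1,2]$ while $\Sigma=\{1\}$, so strict complementarity fails as well.

**Example 7.2 (The exponents in (4.4) are optimal).** Take $c_0=0$ and $\kappa=1$ in (7.1), so that (SC) holds. Use the parameter $\mu=(a,b,y(0))\in\mathbb R^4$ and the constraint
$$
y_1+ay_2\le\tfrac12(t-1-b)^2 .
$$
For small $a>0$ let $l:=a\operatorname{arsinh}a$, so that $l\sim a^2$. Define
$$
U_a(t):=\begin{cases}1-e^{l/a}+t+l,&t\le-l,\\1-e^{-t/a},&-l\le t\le0,\\0,&t\ge0,\end{cases}
$$
and let $Y_a$ solve $\ddot Y_a=U_a$ with $Y_a(0)=\dot Y_a(0)=0$.

The $C^1$ function $X:=Y_a+a\dot Y_a-t^2/2$ satisfies $X(0)=\dot X(0)=0$. Its second derivative $U_a+a\dot U_a-1$ vanishes on $(-l,0)$ and is negative outside $[-l,0]$. So $X\le0$, with contact set $[-l,0]$.

Let $d\eta$ have density $a^{-2}\cosh(t/a)$ on $[-l,0]$; its mass is $1$. On this interval $a\eta^1=-\sinh(t/a)$ and $\eta^2=\cosh(t/a)-1$. It follows that $U_a+\eta^2+a\eta^1=0$ on $\mathbb R$, which is the stationarity condition.

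Thus $u_{a,b}(t):=U_a(t-1-b)$ is stationary for the parameter
$$
\mu(a,b):=\big(a,\ b,\ Y_a(-1-b),\ \dot Y_a(-1-b)\big).
$$
As $(a,b)\to0$, we have $\mu(a,b)\to\bar\mu$ and $u_{a,b}\to\bar u$ uniformly. Hence $u_{a,b}=u^{\mu(a,b)}$ for small $a$ and $b$.

The function $U_a$ is nondecreasing, with slope at least $1/a$ on $[-l,0]$. So $u_{a,0}-u_{a,l}\ge l/(2a)$ for $|t-1|\le l/2$. Consequently
$$
\|u_{a,0}-u_{a,l}\|_r\ge c\,l^{\frac12+\frac1r},\qquad\text{while}\qquad\|\mu(a,0)-\mu(a,l)\|\le Cl .
$$
Letting $a\to0$ shows that no exponent in (4.4) can be increased. In particular, Lipschitz stability fails in $L^r$ for every $r>2$, and (4.5) does not extend to smooth extensions. Note also that $\|\dot u_{a,0}\|_\infty\ge1/a$.

## 8 Conclusion and remarks

Under (A0)–(A3), one second-order condition characterizes both uniform quadratic growth and Lipschitz stability in $L^2$, whatever the contact set. Preserving the order of the constraint plays no role for these two properties. It does matter in stronger norms: without it the optimal exponent in $L^\infty$ is $1/2$. For stable extensions we have kept the exponent $2/3$ of [13], and we do not claim that it is optimal.

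The results concern a single constraint whose reference order is two, and Theorem 6.1 concerns the reference parameter only. Lemma 4.6 uses that the constraint is scalar. With several constraints, $a\bar N^\top$ is a matrix that need not be symmetric, and the integration by parts in its last step is not available. Changes of order for several constraints, or from an order greater than two, are not treated here.
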